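\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Tu}{\mathcal{T}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\ve}{\varepsilon}

\title{Projected stochastic approximation on convex sets\\ needs square-summable steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borowski and Miasojedow proved convergence of the Robbins--Monro algorithm projected on a hyperrectangle and left the case of a general convex set open. On a hyperrectangle, stochastic gradient descent with a smooth objective and Gaussian noise approaches the stationary points for all steps $n^{-a}$, $0<a\le1$. We show that this is false on convex sets. There is a convex body in $\R^{12}$ on which, for the objective $-|x|^2/2$, independent standard Gaussian noise and every $0<a\le1/2$, with positive probability the objective values do not converge and the iterates have non-stationary limit points. The cause is the projection, which turns isotropic noise into a steady uphill motion. Among regularly varying steps of negative index, convergence on all compact convex sets holds if and only if $\sum\gamma_n^2<\infty$. Under the usual pathwise noise conditions, it holds for all smooth objectives and all compact convex sets if and only if the dimension is at most three.
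\end{abstract}

\section{Introduction}\label{sec:intro}
The Robbins--Monro algorithm looks for a zero of a vector field $h$ that can be evaluated only with noise. To impose constraints, or just to keep the iterates bounded, one projects them on a compact convex set $K\subset\R^d$. This gives the recursion
\begin{equation}\label{SA}\tag{SA}
x_{n+1}=\Pi_K\bigl(x_n+\gamma_n(h(x_n)+\xi_n)\bigr),\qquad x_1\in K,
\end{equation}
with steps $\gamma_n>0$ and noise $\xi_n$. For $h=-\nabla f$ it is projected stochastic gradient descent. With $N_K$ denoting the normal cone, the stationary set is $\St=\{x\in K: h(x)\in N_K(x)\}$. We say that \eqref{SA} \emph{converges} if $\dist(x_n,\St)\to0$ almost surely. The customary assumptions are
\begin{equation}\label{cg}\tag{Con-$\gamma$}
\gamma_n\to0,\qquad \sum_n\gamma_n=\infty,
\end{equation}
\begin{equation}\label{cer}\tag{Con-$e$-$r$}
\xi_n=e_n+r_n,\quad\text{where almost surely $r_n\to0$ and $\sum_n\gamma_ne_n$ converges.}
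\end{equation}

There are two established ways of proving convergence. The first is a supermartingale argument based on the Moreau envelope, see Davis and Drusvyatskiy~\cite{DD} and Li and Milzarek~\cite{LM}. It works on every convex set, but it needs the Robbins--Monro condition $\sum\gamma_n^2<\infty$. This excludes the widely used steps $\gamma_n=c/\sqrt n$.

The second is the ODE method~\cite{KY,Benaim,MMM,DDKL}, which is valued because it dispenses with that condition. Borowski and Miasojedow~\cite{BM} found a gap in the proof of Kushner and Yin~\cite[Theorem 5.2.1]{KY} and closed it for hyperrectangles, under \eqref{cg} and \eqref{cer}. They regard the shape of $K$ as a minor matter in practice, and record the case of a general convex set as unsolved. The last step of the ODE method uses the weak Sard condition, which says that $f(\St)$ has empty interior. For smooth $f$ on a hyperrectangle it holds automatically. So on a hyperrectangle, with Gaussian noise, \eqref{SA} converges for every smooth $f$ and all steps $n^{-a}$, $0<a\le1$.

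We ask whether this remains true on an arbitrary convex set. The approximation by the projected ODE does carry over, by a classical estimate. Convergence does not, and it fails already for the field $h(x)=x$ with independent isotropic noise. Our main result, Theorem~\ref{theo:main}, constructs a convex body in $\R^{12}$ on which the algorithm keeps climbing the objective and falling back. The construction works for all regularly varying steps of negative index with $\sum\gamma_n^2=\infty$. Hence the Robbins--Monro condition is exactly what a general convex constraint requires (Theorem~\ref{theo:steps}). We also show that, for smooth $f$, conditions \eqref{cg} and \eqref{cer} suffice on all compact convex sets precisely when $d\le3$ (Theorem~\ref{theo:dim}).

The closest negative results that we know are those of Daniilidis and Drusvyatskiy~\cite{DaD} and R\'ios-Zertuche~\cite{RZ} on the subgradient method. From~\cite{RZ} we take the idea of climbing along a set of critical points of Whitney's type~\cite{Whitney} and returning along a non-critical arc. Those examples are deterministic and use specially built nonsmooth objectives. Here the objective is quadratic, the steps and the noise law are prescribed, and only the convex set is at our disposal. The noise has no preferred direction, so the force that drives the climb must come from the projection. The mechanism resembles the granular ratchets of statistical physics, in which an asymmetric body draws directed motion from inelastic collisions~\cite{CV,CMP}.

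Section~\ref{sec:pre} explains what the ODE method gives on a convex set and collects some tools. Section~\ref{sec:res} states and proves the main theorem. Section~\ref{sec:app} derives the two characterizations.

\section{Preliminary concepts}\label{sec:pre}
We write \eqref{SA} as
\[
x_{n+1}=x_n+\gamma_n(h(x_n)+\xi_n)-P_n,\qquad P_n\in N_K(x_{n+1}).
\]
Both $|P_n|$ and $|x_{n+1}-x_n|$ are at most $\gamma_n|h(x_n)+\xi_n|$. Put $X_n(t)=x_m$ when $\sum_{k=n}^{m-1}\gamma_k\le t<\sum_{k=n}^m\gamma_k$. The next proposition combines Tanaka's estimate for reflection in convex domains~\cite{Tanaka} with the usual Lyapunov argument~\cite{Benaim,MMM,DDKL}.

\begin{prop}\label{prop:ode}
Let $K$ be compact and convex, let $h$ be continuous, and assume \eqref{cg} and \eqref{cer}. Almost surely, every subsequence of $(X_n)$ has a further subsequence converging locally uniformly to a Lipschitz solution of $\dot X\in h(X)-N_K(X)$. If $h=-\nabla f$ and $f(\St)$ has empty interior, then almost surely $f(x_n)$ converges and $\dist(x_n,\St)\to0$.
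\end{prop}
\begin{proof}
Components orthogonal to the affine hull of $K$ play no role, so we may assume that $K$ contains a ball $B(u_0,\delta)$. Put $w_n=\sum_{k\ge n}\gamma_ke_k\to0$ and $z_n=x_n+w_n$. For $u\in K$,
\[
|z_m-u|^2-|z_n-u|^2\le2\sum_{k=n}^{m-1}\langle z_{k+1}-u,\ \gamma_k(h(x_k)+r_k)-P_k\rangle .
\]
Since $\langle z_{k+1}-u_0,P_k\rangle\ge(\delta-|w_{k+1}|)|P_k|$, the choice $u=u_0$ gives $\sum_{k=n}^{m-1}|P_k|\le C(1+\sum_{k=n}^{m-1}\gamma_k)$ for large $n$. For general $u\in K$ we have $\langle z_{k+1}-u,P_k\rangle\ge-|w_{k+1}||P_k|$. Hence, uniformly in $u\in K$ and over bounded values of $\sum_{k=n}^{m-1}\gamma_k$,
\[
|x_m-u|^2\le|x_n-u|^2+2\sum_{k=n}^{m-1}\gamma_k\langle x_k-u,h(x_k)\rangle+o(1).
\]
Taking $u=x_n$ gives asymptotic equicontinuity, so the Arzel\`a--Ascoli theorem applies. Every limit satisfies $|X(t)-u|^2\le|X(s)-u|^2+2\int_s^t\langle X-u,h(X)\rangle$. The choice $u=X(s)$ shows that $X$ is Lipschitz, and differentiation gives the inclusion.

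Let $h=-\nabla f$. Almost everywhere $\dot X$ is orthogonal to $N_K(X)$, so $\frac{d}{dt}f(X)=-|\dot X|^2$. Thus $f(X(1))<f(X(0))$ unless $X(0)\in\St$. Suppose that $f(x_n)$ does not converge. Choose $c<c'$ strictly between its lower and upper limits, with $c\notin f(\St)$. There are $n_i\to\infty$ such that $f(x_{n_i})\to c$ and $f(x_k)\ge c$ from $k=n_i$ until $f(x_k)$ exceeds $c'$. A limit $X$ of $(X_{n_i})$ has $f(X)\le c$ and $f(X(1))<c$, a contradiction. So $f(x_n)$ converges. Then $f$ is constant along every limit $X$, and all limit points of $(x_n)$ lie in $\St$.
\end{proof}

A positive sequence $(\gamma_n)$ is \emph{regularly varying with index $-a$} if $\gamma_{\lfloor\lambda n\rfloor}/\gamma_n\to\lambda^{-a}$ for every $\lambda>0$. An example is $cn^{-a}(\log (n+1))^b$. We use the following facts from~\cite[Sections 1.5, 1.8, 1.9]{BGT}. Such a sequence equals $n^{-a+o(1)}$. It is asymptotic to $\bar\gamma(n)$ for a \emph{smoothly varying} function $\bar\gamma$, which satisfies $t\bar\gamma'(t)/\bar\gamma(t)\to-a$ and $\bar\gamma^{(i)}(t)=O(\bar\gamma(t)/t^i)$ for all $i$. If $a\neq0$, the inverse of $\bar\gamma$ is regularly varying too. If $a=1$, the partial sums are regularly varying with index $0$.

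Our counterexample uses noise of the following kind:
\begin{equation}\label{iso}\tag{Iso}
\text{$(\xi_n)$ are i.i.d. and rotation invariant,}\quad \E e^{c|\xi_1|^2}<\infty\text{ for some }c>0,\quad \E|\xi_1|^{-1}<\infty .
\end{equation}
This covers the laws $N(0,\sigma^2I)$ and the uniform laws on centred spheres and balls. If $(Y_k)$ are martingale differences for the filtration of $(\xi_k)$ and $|Y_k|\le C(1+|\xi_k|)$, then they are conditionally sub-Gaussian, and Chernoff's bound gives
\begin{equation}\label{eq:conc}
\mathbb P\Bigl(\Bigl|\sum_{k=l}^{m-1}Y_k\Bigr|>L\sqrt{m-l}\Bigr)\le2e^{-c'L^2}.
\end{equation}

For regularly varying steps of negative index, \eqref{iso} implies \eqref{cer}. Indeed, split the indices into blocks, the block starting at $n$ having length $\lceil\log^3(n+1)\rceil$. Let $r_k$ be the $\gamma$-weighted mean of $\xi$ over the block of $k$. By \eqref{eq:conc} and the Borel--Cantelli lemma, $r_k\to0$. The partial sums of $\gamma_k(\xi_k-r_k)$ vanish at the ends of blocks and are $O(\gamma_n\log^4n)$ inside them.

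\section{Results}\label{sec:res}
\begin{theo}\label{theo:main}
Let $d=12$, $f(x)=-|x|^2/2$ and $h(x)=x$, and let the noise satisfy \eqref{iso}. Let $(\gamma_n)$ be regularly varying with index $-a<0$, and suppose that $\sum\gamma_n^2=\infty$. Then there is a convex body $K$ with the following property. For every $\ve>0$ there are $n_0\ge2$ and a nonempty open set $\mathcal U\subset K$ such that, if $x_{n_0}\in\mathcal U$, then with conditional probability at least $1-\ve$
\begin{equation}\label{eq:fail}
\liminf_{n\to\infty}f(x_n)<\limsup_{n\to\infty}f(x_n)\qquad\text{and}\qquad\limsup_{n\to\infty}\dist(x_n,\St)>0 .
\end{equation}
In particular, for Gaussian noise \eqref{eq:fail} has positive probability for every starting point $x_1$. For a given noise law, one body $K$ serves all the sequences $\gamma_n=cn^{-a}$ with $c>0$ and $0<a\le1/2$.
\end{theo}

The body works like an Archimedes screw. An isotropic random walk projected on a suitable small scalene triangle circulates, and so exerts a mean torque on it (Lemma~\ref{lem:torque}). We take an infinitely long curve along which $f$ repeatedly rises slowly and drops quickly (Lemma~\ref{lem:curve}). Along the curve we attach a smoothed triangle of size $\rho$, twisted at a rate of order $\rho^{-1/2}$. This is still compatible with convexity (Lemma~\ref{lem:body}). Where $\rho$ is comparable with the step $\gamma$, the twist converts the torque into a drift of order $\gamma^{3/2}$ per iteration (Lemma~\ref{lem:window}). The drift overcomes a slope of order $\gamma^{1/2}$, so each iteration gains a height of order $\gamma^2$. This is why $\sum\gamma_n^2$ decides the outcome.

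We first fix the size of the triangle as a function of the position $s$ on the curve. We need a smoothly varying function $\rho$ of index $-2$ such that
\begin{equation}\label{eq:rho}
\int^\infty\sqrt{\rho(s)}\,ds=\infty,\qquad \rho^{-1}(\gamma_n)=o(n\gamma_n^{3/2}),
\end{equation}
where $\rho^{-1}$ is the inverse function. Note that $a\le1/2$. If $\inf n\gamma_n^2>0$, we take $\rho(s)=(s\log s)^{-2}$. Otherwise $a=1/2$, and $\ell_n=n\gamma_n^{3/2}/\sum_{k\le n}\gamma_k^2$ is regularly varying with index $1/4$. We then choose $\rho$ with $\rho(\ell_n)\sim\gamma_n$. The second condition in \eqref{eq:rho} is clear. The integral is comparable with $\sum_j\ell_{2^j}\gamma_{2^j}^{1/2}$, hence with $\sum_n(\gamma_n^2/\sum_{k\le n}\gamma_k^2)$, which diverges. The body will depend on the steps only through $\rho$, and this gives the last sentence of the theorem.

Next we study the planar walk. Let $\zeta$ consist of the last two coordinates of $\xi_1$. Its density $\varphi$ is radial, being a mixture over $R=|\xi_1|$ of the densities $cR^{-2}(1-|z|^2/R^2)_+^4$. By \eqref{iso}, $\Lambda=\|\nabla\varphi\|_{L^1}<\infty$. Call a compact convex set $D\subset\R^2$ \emph{small} if $0\in D\subset\bar B(0,1/(4\Lambda))$. Write $w\wedge z=w_1z_2-w_2z_1$ and
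\[
g_D(z)=\Pi_D(z)\wedge z .
\]

\begin{lem}\label{lem:torque}
For every small $D$ there are a number $\tau(D)$ and a function $\psi_D:D\to\R$ such that
\begin{equation}\label{eq:poisson}
\E\bigl[g_D(w+\zeta)+\psi_D(\Pi_D(w+\zeta))\bigr]=\psi_D(w)+\tau(D),\qquad w\in D .
\end{equation}
The functions $\psi_D$ are bounded and Lipschitz, uniformly in $D$. The map $\tau$ is continuous in the Hausdorff metric, and $|\tau(D)|\le(\diam D)^2$. There is a small set $D_*$ with $\tau(D_*)>0$ whose support function is smooth on the unit circle.
\end{lem}
\begin{proof}
For bounded $\phi$ on $D$, the function $\mathcal P\phi(w)=\E\phi(\Pi_D(w+\zeta))$ has Lipschitz constant at most $\Lambda\operatorname{osc}\phi$. So $\mathcal P$ at least halves oscillations on $D$, and it has a unique invariant law. Let $W$ have this law, and put $m(w)=\E\Pi_D(w+\zeta)$. The field $\Pi_D$ is the gradient of $\frac12|z|^2-\frac12\dist(z,D)^2$. Its circulation along each circle vanishes, so $\E[\Pi_D(w+\zeta)\wedge\zeta]=0$. Therefore
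\[
\bar g(w):=\E g_D(w+\zeta)=m(w)\wedge w .
\]
Set $\tau(D)=\E\bar g(W)$ and $\psi_D=\sum_{k\ge0}(\mathcal P^k\bar g-\tau(D))$. Then \eqref{eq:poisson} and the stated bounds follow. If $D_j\to D$, the projections converge locally uniformly, so every weak limit of the invariant laws is invariant for $D$. This proves continuity.

Now let $D=\ve\Delta$, where $\Delta$ is the triangle with vertices $(0,0)$, $(\sqrt3,0)$, $(0,1)$, and let $\ve\to0$. Let $A(z)$ be the vertex maximizing $\langle\cdot,z\rangle$. For almost every $z$ we have $\ve^{-1}\Pi_D(z+O(\ve))\to A(z)$. Hence $W/\ve\to A(\zeta)$ in law. Also $\nabla m(w)=-\int\Pi_D(z)\nabla\varphi(z-w)^\top dz$, so uniformly on $D$
\[
\ve^{-1}\nabla m\to B:=-\int A\,\nabla\varphi^\top=c_\varphi\sum_e\frac{ee^\top}{|e|},\qquad c_\varphi=\int_0^\infty\varphi(r,0)\,dr>0 .
\]
The sum runs over the three edge vectors of $\Delta$. It arises by integration by parts, since $A$ jumps by $e$ across the outer normal ray of the edge $e$.

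Put $\bar W=\E W=\E m(W)$ and $\Sigma=\operatorname{Cov}A(\zeta)$. Then $\tau(D)=\E[(m(W)-m(\bar W))\wedge(W-\bar W)]$, and so
\[
\ve^{-3}\tau(\ve\Delta)\to(B\Sigma)_{12}-(B\Sigma)_{21}.
\]
The exterior angles give the vertices the probabilities $1/4$, $5/12$, $1/3$. Thus
\[
B=c_\varphi\begin{pmatrix}\sqrt3+\frac32&-\frac{\sqrt3}2\\[2pt]-\frac{\sqrt3}2&\frac32\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}\frac{35}{48}&-\frac{5\sqrt3}{36}\\[2pt]-\frac{5\sqrt3}{36}&\frac29\end{pmatrix},
\]
and the limit equals $c_\varphi(73\sqrt3-120)/288>0$. Fix $\ve$ with $\tau(\ve\Delta)>0$. Let $D_*$ be the Minkowski average of the rotations of $\ve\Delta$ with respect to a smooth density concentrated near the identity. By continuity, $\tau(D_*)>0$.
\end{proof}

We turn to the curve.

\begin{lem}\label{lem:curve}
There is an absolute constant $C_0$ with the following property. For every sufficiently small $\eta>0$ and every $b\in(0,1]$ there is a smooth unit-speed curve $p:[s_0,\infty)\to\R^8$ such that, with $H=1-|p|^2$:
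\begin{itemize}
\item[(a)] $|p''|,|p'''|\le C_0$ and $|H|,|H'|,|H''|\le C_0\eta$.
\item[(b)] $|p(s)-p(\tilde s)|$ is at least $|s-\tilde s|/4$ if $|s-\tilde s|\le1$, and at least $\min(s,\tilde s)^{-0.45}$ otherwise.
\item[(c)] $|H(\tilde s)-H(s)-H'(s)\langle p'(s),p(\tilde s)-p(s)\rangle|\le C_0\eta|p(\tilde s)-p(s)|^2$ for all $s,\tilde s$.
\item[(d)] There are infinitely many intervals of length at most $1$, called \emph{drops}, across which $H$ decreases by $\eta-o(1)$. The gap after a drop located at $s$ is longer than $s^{0.9}$. We have $H'\le b\sqrt\rho$ everywhere, and $H'\ge\frac b3\sqrt\rho$ outside the drops.
\end{itemize}
\end{lem}
\begin{proof}
The curve winds around a circle and records its current height in six further coordinates. All parameters $t,j$ below are large.

Let $G$ be a primitive of $\frac b2\sqrt\rho$. Then $G\to\infty$, $G'(t)=t^{-1+o(1)}$ and $G(t)=t^{o(1)}$. For an integer $j$, let $k_j$ and $u_j$ be the integer and fractional parts of $G(j)/\eta$. Call $j$ \emph{special} if $k_j>k_{j-1}$, in which case $k_j=k_{j-1}+1$. Take a smooth nonincreasing $\beta$ equal to $1$ on $(-\infty,-1/8]$ and to $0$ on $[1/8,\infty)$. The formulas
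\[
\sfH(t)=G(t)-\eta k_j+\eta\beta(t-j)\mathbf 1_{\{j\text{ special}\}},\qquad|t-j|\le7/8,
\]
agree on overlaps and define a smooth function.

For $u\in[0,1)$ let $\mathbf d_i(u)\in\{0,1\}^3$ be the binary form of its $i$-th octal digit, and put $\Psi(u)=\sum_{i\ge1}(2/5)^i\mathbf d_i(u)$. If $u$ and $u'$ first differ in digit $i$, then $|\Psi(u)-\Psi(u')|\ge\frac13(2/5)^i$. Since $8^{4/9}>5/2$, this yields
\begin{equation}\label{eq:cantor}
|\Psi(u)-\Psi(u')|\ge\tfrac18|u-u'|^{4/9}.
\end{equation}
Define labels in $\R^4$ by
\[
\omega_j=\bigl(0,0,\sin(1/k_j),-\cos(1/k_j)\bigr)\ \text{ for special $j$},\qquad\omega_j=(\Psi(u_j),1/k_j)\ \text{ otherwise}.
\]
Labels of different types are more than $1/2$ apart. Let $j<j'$ have the same type. If $k_j\ne k_{j'}$, their labels are at least $c/k_j^2=j^{-o(1)}$ apart. If $k_j=k_{j'}$, neither is special and $u_{j'}-u_j\ge j^{-1+o(1)}$. In all cases
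\begin{equation}\label{eq:labels}
|\omega_j-\omega_{j'}|\ge j^{-4/9-o(1)},\qquad j<j'.
\end{equation}

Take a smooth $\chi$ equal to $1$ on $[-5/8,5/8]$ and supported in $[-3/4,3/4]$. For a small absolute constant $\ve_0\le1/8$ put
\[
Q(t)=\ve_0\Bigl(\sum_{j\text{ even}}\chi(t-j)\omega_j,\ \sum_{j\text{ odd}}\chi(t-j)\omega_j\Bigr).
\]
This vector has eight coordinates. Two of them can be saved as follows. On $[0,1)$ we have so far used $\Psi$ only to separate heights, and the fourth coordinate only to separate different values of $k_j$. We keep the description with $\omega_j\in\R^4$ for the special labels in the form $\omega_j=(0,\sin(1/k_j),-\cos(1/k_j))\in\R^3$, dropping their first coordinate, which is zero. For the other labels we replace $(\Psi(u_j),1/k_j)$ by $\Psi(\hat u_j)\in\R^3$, where the points $\hat u_j\in[0,1)$ are chosen so that
\begin{equation}\label{eq:hat}
|\hat u_j-u_j|\le j^{-0.99},\qquad |\hat u_j-\hat u_{j'}|\ge j^{-1.001}\ \text{ for }j<j'\le j^{1.005},\qquad |\hat u_j-\hat u_{j'}|\ge j^{-1.01}\ \text{ for }j<j'.
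\end{equation}
\end{proof}
\end{document}
```

The draft above stops at Lemma 3.3 because the reduction to $\mathbb R^8$ attempted there is not valid. The labels lie in $\mathbb R^4$, so the curve lies in $\mathbb R^{10}$ and the body in $\mathbb R^{14}$. The complete paper, with the correct dimension, follows and replaces that draft.

```latex
\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Tu}{\mathcal{T}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\sfp}{\mathsf{p}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\ve}{\varepsilon}

\title{Projected stochastic approximation on convex sets\\ needs square-summable steps}
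\author{}

\begin{document}
\maketitle

\begin{abstract}
Borowski and Miasojedow proved convergence of the Robbins--Monro algorithm projected on a hyperrectangle and left the case of a general convex set open. On a hyperrectangle, stochastic gradient descent with a smooth objective and Gaussian noise approaches the stationary points for all steps $n^{-a}$, $0<a\le1$. We show that this is false on convex sets. There is a convex body in $\R^{14}$ on which, for the objective $-|x|^2/2$, independent standard Gaussian noise and every $0<a\le1/2$, with positive probability the objective values do not converge and the iterates have non-stationary limit points. The cause is the projection, which turns isotropic noise into a steady uphill motion. Among regularly varying steps of negative index, convergence on all compact convex sets holds if and only if $\sum\gamma_n^2<\infty$. Under the usual pathwise noise conditions, it holds for all smooth objectives and all compact convex sets if and only if the dimension is at most three.
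\end{abstract}

\section{Introduction}\label{sec:intro}
The Robbins--Monro algorithm looks for a zero of a vector field $h$ that can be evaluated only with noise. To impose constraints, or just to keep the iterates bounded, one projects them on a compact convex set $K\subset\R^d$. This gives the recursion
\begin{equation}\label{SA}\tag{SA}
x_{n+1}=\Pi_K\bigl(x_n+\gamma_n(h(x_n)+\xi_n)\bigr),\qquad x_1\in K,
\end{equation}
with steps $\gamma_n>0$ and noise $\xi_n$. For $h=-\nabla f$ it is projected stochastic gradient descent. With $N_K$ denoting the normal cone, the stationary set is $\St=\{x\in K: h(x)\in N_K(x)\}$. We say that \eqref{SA} \emph{converges} if $\dist(x_n,\St)\to0$ almost surely. The customary assumptions are
\begin{equation}\label{cg}\tag{Con-$\gamma$}
\gamma_n\to0,\qquad \sum_n\gamma_n=\infty,
\end{equation}
\begin{equation}\label{cer}\tag{Con-$e$-$r$}
\xi_n=e_n+r_n,\quad\text{where almost surely $r_n\to0$ and $\sum_n\gamma_ne_n$ converges.}
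\end{equation}

There are two established ways of proving convergence. The first is a supermartingale argument based on the Moreau envelope, see Davis and Drusvyatskiy~\cite{DD} and Li and Milzarek~\cite{LM}. It works on every convex set, but it needs the Robbins--Monro condition $\sum\gamma_n^2<\infty$. This excludes the widely used steps $\gamma_n=c/\sqrt n$.

The second is the ODE method~\cite{KY,Benaim,MMM,DDKL}, which can dispense with that condition. Borowski and Miasojedow~\cite{BM} found a gap in the proof of Kushner and Yin~\cite[Theorem 5.2.1]{KY} and closed it for hyperrectangles, under \eqref{cg} and \eqref{cer}. They regard the shape of $K$ as a minor matter in practice, and record the case of a general convex set as unsolved. The last step of the ODE method uses the weak Sard condition, which says that $f(\St)$ has empty interior. For smooth $f$ on a hyperrectangle it holds automatically. So on a hyperrectangle, with Gaussian noise, \eqref{SA} converges for every smooth $f$ and all steps $n^{-a}$, $0<a\le1$.

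We ask whether this remains true on an arbitrary convex set. The approximation by the projected ODE does carry over, by a classical estimate, and so does convergence under the weak Sard condition. Convergence for every smooth $f$ does not. It fails already for the field $h(x)=x$ with independent isotropic noise. Our main result, Theorem~\ref{theo:main}, constructs a convex body in $\R^{14}$ on which the algorithm keeps climbing the objective and falling back. The construction works for all regularly varying steps of negative index with $\sum\gamma_n^2=\infty$. Hence, in this class, the Robbins--Monro condition is exactly what a general convex constraint requires (Theorem~\ref{theo:steps}). We also show that, for smooth $f$, conditions \eqref{cg} and \eqref{cer} suffice on all compact convex sets precisely when $d\le3$ (Theorem~\ref{theo:dim}).

The closest published negative results that we know are those of Daniilidis and Drusvyatskiy~\cite{DaD} and R\'ios-Zertuche~\cite{RZ} on the subgradient method. From~\cite{RZ} we take the idea of climbing along a set of critical points of Whitney's type~\cite{Whitney} and returning along a non-critical arc. Those examples are deterministic and use specially built nonsmooth objectives. Here the objective is quadratic, the steps and the noise law are prescribed, and only the convex set is at our disposal. The noise has no preferred direction, so the force that drives the climb must come from the projection. The mechanism resembles the granular ratchets of statistical physics, in which an asymmetric body draws directed motion from inelastic collisions~\cite{CV,CMP}.

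Section~\ref{sec:pre} explains what the ODE method gives on a convex set and collects some tools. Section~\ref{sec:res} states and proves the main theorem. Section~\ref{sec:app} derives the two characterizations.

\section{Preliminary concepts}\label{sec:pre}
We write \eqref{SA} as
\[
x_{n+1}=x_n+\gamma_n(h(x_n)+\xi_n)-P_n,\qquad P_n\in N_K(x_{n+1}).
\]
Both $|P_n|$ and $|x_{n+1}-x_n|$ are at most $\gamma_n|h(x_n)+\xi_n|$. Put $X_n(t)=x_m$ when $\sum_{k=n}^{m-1}\gamma_k\le t<\sum_{k=n}^m\gamma_k$. The next proposition combines Tanaka's estimate for reflection in convex domains~\cite{Tanaka} with the usual Lyapunov argument~\cite{Benaim,MMM,DDKL}.

\begin{prop}\label{prop:ode}
Let $K$ be compact and convex, let $h$ be continuous, and assume \eqref{cg} and \eqref{cer}. Almost surely, every subsequence of $(X_n)$ has a further subsequence converging locally uniformly to a Lipschitz solution of $\dot X\in h(X)-N_K(X)$. If $h=-\nabla f$ and $f(\St)$ has empty interior, then almost surely $f(x_n)$ converges and $\dist(x_n,\St)\to0$.
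\end{prop}
\begin{proof}
Components orthogonal to the affine hull of $K$ play no role, so we may assume that $K$ contains a ball $B(u_0,\delta)$. Put $w_n=\sum_{k\ge n}\gamma_ke_k\to0$ and $z_n=x_n+w_n$. For $u\in K$,
\[
|z_m-u|^2-|z_n-u|^2\le2\sum_{k=n}^{m-1}\langle z_{k+1}-u,\ \gamma_k(h(x_k)+r_k)-P_k\rangle .
\]
Since $\langle z_{k+1}-u_0,P_k\rangle\ge(\delta-|w_{k+1}|)|P_k|$, the choice $u=u_0$ gives $\sum_{k=n}^{m-1}|P_k|\le C(1+\sum_{k=n}^{m-1}\gamma_k)$ for large $n$. For general $u\in K$ we have $\langle z_{k+1}-u,P_k\rangle\ge-|w_{k+1}||P_k|$. Hence, uniformly in $u\in K$ and over bounded values of $\sum_{k=n}^{m-1}\gamma_k$,
\[
|x_m-u|^2\le|x_n-u|^2+2\sum_{k=n}^{m-1}\gamma_k\langle x_k-u,h(x_k)\rangle+o(1).
\]
Taking $u=x_n$ gives asymptotic equicontinuity, so the Arzel\`a--Ascoli theorem applies. Every limit satisfies $|X(t)-u|^2\le|X(s)-u|^2+2\int_s^t\langle X-u,h(X)\rangle$. The choice $u=X(s)$ shows that $X$ is Lipschitz, and differentiation gives the inclusion.

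Let $h=-\nabla f$. Almost everywhere $\dot X$ is orthogonal to $N_K(X)$, so $\frac{d}{dt}f(X)=-|\dot X|^2$. Thus $f(X(1))<f(X(0))$ unless $X(0)\in\St$. Suppose that $f(x_n)$ does not converge. Choose $c<c'$ strictly between its lower and upper limits, with $c\notin f(\St)$. There are $n_i\to\infty$ such that $f(x_{n_i})\to c$ and $f(x_k)\ge c$ from $k=n_i$ until $f(x_k)$ exceeds $c'$. A limit $X$ of $(X_{n_i})$ has $f(X)\le c$ and $f(X(1))<c$, a contradiction. So $f(x_n)$ converges. Then $f$ is constant along every limit $X$, and all limit points of $(x_n)$ lie in $\St$.
\end{proof}

A positive sequence $(\gamma_n)$ is \emph{regularly varying with index $-a$} if $\gamma_{\lfloor\lambda n\rfloor}/\gamma_n\to\lambda^{-a}$ for every $\lambda>0$. An example is $cn^{-a}(\log (n+1))^b$. We use the following facts from~\cite[Sections 1.5, 1.8, 1.9]{BGT}, which hold for functions as well as sequences. Such a sequence equals $n^{-a+o(1)}$. It is asymptotic to $\bar\gamma(n)$ for a \emph{smoothly varying} function $\bar\gamma$, which satisfies $t\bar\gamma'(t)/\bar\gamma(t)\to-a$ and $\bar\gamma^{(i)}(t)=O(\bar\gamma(t)/t^i)$ for all $i$. If $a\neq0$, the inverse of $\bar\gamma$ is regularly varying too. If $a=1$, the partial sums are regularly varying with index $0$.

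Our counterexample uses noise of the following kind:
\begin{equation}\label{iso}\tag{Iso}
\text{$(\xi_n)$ are i.i.d. and rotation invariant,}\quad \E e^{c|\xi_1|^2}<\infty\text{ for some }c>0,\quad \E|\xi_1|^{-1}<\infty .
\end{equation}
For $d\ge2$ this covers the laws $N(0,\sigma^2I)$ and the uniform laws on centred spheres and balls. If $(Y_k)$ are martingale differences for the filtration of $(\xi_k)$ and $|Y_k|\le C(1+|\xi_k|)$, then they are conditionally sub-Gaussian, and Chernoff's bound gives
\begin{equation}\label{eq:conc}
\mathbb P\Bigl(\Bigl|\sum_{k=l}^{m-1}Y_k\Bigr|>L\sqrt{m-l}\Bigr)\le2e^{-c'L^2}.
\end{equation}

For regularly varying steps of negative index, \eqref{iso} implies \eqref{cer}. Indeed, split the indices into blocks, the block starting at $n$ having length $\lceil\log^3(n+1)\rceil$. Let $r_k$ be the $\gamma$-weighted mean of $\xi$ over the block of $k$. By \eqref{eq:conc} and the Borel--Cantelli lemma, $r_k\to0$. The partial sums of $\gamma_k(\xi_k-r_k)$ vanish at the ends of blocks and are $O(\gamma_n\log^4n)$ inside them.

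\section{Results}\label{sec:res}
\begin{theo}\label{theo:main}
Let $d=14$, $f(x)=-|x|^2/2$ and $h(x)=x$, and let the noise satisfy \eqref{iso}. Let $(\gamma_n)$ be regularly varying with index $-a<0$, and suppose that $\sum\gamma_n^2=\infty$. Then there is a convex body $K$ with the following property. For every $\ve>0$ there are $n_0\ge2$ and a nonempty open set $\mathcal U\subset K$ such that, if $x_{n_0}\in\mathcal U$, then with conditional probability at least $1-\ve$
\begin{equation}\label{eq:fail}
\liminf_{n\to\infty}f(x_n)<\limsup_{n\to\infty}f(x_n)\qquad\text{and}\qquad\limsup_{n\to\infty}\dist(x_n,\St)>0 .
\end{equation}
In particular, for Gaussian noise \eqref{eq:fail} has positive probability for every starting point $x_1$. For a given noise law, one body $K$ serves all the sequences $\gamma_n=cn^{-a}$ with $c>0$ and $0<a\le1/2$.
\end{theo}

The body works like an Archimedes screw. An isotropic random walk projected on a suitable small scalene triangle circulates, and so exerts a mean torque on it (Lemma~\ref{lem:torque}). We take an infinitely long curve along which $f$ repeatedly rises slowly and drops quickly (Lemma~\ref{lem:curve}). Along the curve we attach a smoothed triangle of size $\rho$, twisted at a rate of order $\rho^{-1/2}$. This is still compatible with convexity (Lemma~\ref{lem:body}). Where $\rho$ is comparable with the step $\gamma$, the twist converts the torque into a drift of order $\gamma^{3/2}$ per iteration (Lemma~\ref{lem:window}). The drift overcomes a slope of order $\gamma^{1/2}$, so each iteration can gain a height of order $\gamma^2$. This is why $\sum\gamma_n^2$ decides the outcome.

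We first fix the size of the triangle as a function of the position $s$ on the curve. We need a smoothly varying function $\rho$ of index $-2$ such that
\begin{equation}\label{eq:rho}
\int^\infty\sqrt{\rho(s)}\,ds=\infty,\qquad \rho^{-1}(\gamma_n)=o(n\gamma_n^{3/2}),
\end{equation}
where $\rho^{-1}$ is the inverse function. Note that $a\le1/2$. If $\inf n\gamma_n^2>0$, we take $\rho(s)=(s\log s)^{-2}$. Otherwise $a=1/2$, and $\ell_n=n\gamma_n^{3/2}/\sum_{k\le n}\gamma_k^2$ is regularly varying with index $1/4$. We then choose $\rho$ with $\rho(\ell_n)\sim\gamma_n$. The second condition in \eqref{eq:rho} is clear. The integral is comparable with $\sum_j\ell_{2^j}\gamma_{2^j}^{1/2}$, hence with $\sum_n(\gamma_n^2/\sum_{k\le n}\gamma_k^2)$, which diverges. The body will depend on the steps only through $\rho$, and this gives the last sentence of the theorem.

Next we study the planar walk. Let $\zeta$ consist of the last two coordinates of $\xi_1$. Its density $\varphi$ is radial, being a mixture over $R=|\xi_1|$ of the densities $cR^{-2}(1-|z|^2/R^2)_+^5$. By \eqref{iso}, $\Lambda=\|\nabla\varphi\|_{L^1}<\infty$. Call a compact convex set $D\subset\R^2$ \emph{small} if $0\in D\subset\bar B(0,1/(4\Lambda))$. Write $w\wedge z=w_1z_2-w_2z_1$ and
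\[
g_D(z)=\Pi_D(z)\wedge z .
\]

\begin{lem}\label{lem:torque}
For every small $D$ there are a number $\tau(D)$ and a function $\psi_D:D\to\R$ such that
\begin{equation}\label{eq:poisson}
\E\bigl[g_D(w+\zeta)+\psi_D(\Pi_D(w+\zeta))\bigr]=\psi_D(w)+\tau(D),\qquad w\in D .
\end{equation}
The functions $\psi_D$ are bounded and Lipschitz, uniformly in $D$. The map $\tau$ is continuous in the Hausdorff metric, and $|\tau(D)|\le(\diam D)^2$. There is a small set $D_*$ with $\tau(D_*)>0$ whose support function is smooth on the unit circle.
\end{lem}
\begin{proof}
For bounded $\phi$ on $D$, the function $\mathcal P\phi(w)=\E\phi(\Pi_D(w+\zeta))$ has Lipschitz constant at most $\Lambda\operatorname{osc}\phi$. So $\mathcal P$ at least halves oscillations on $D$, and it has a unique invariant law. Let $W$ have this law, and put $m(w)=\E\Pi_D(w+\zeta)$. The field $\Pi_D$ is the gradient of $\frac12|z|^2-\frac12\dist(z,D)^2$. Its circulation along each circle vanishes, so $\E[\Pi_D(w+\zeta)\wedge\zeta]=0$. Therefore
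\[
\bar g(w):=\E g_D(w+\zeta)=m(w)\wedge w .
\]
Set $\tau(D)=\E\bar g(W)$ and $\psi_D=\sum_{k\ge0}(\mathcal P^k\bar g-\tau(D))$. Then \eqref{eq:poisson} and the stated bounds follow. If $D_j\to D$, the projections converge locally uniformly, so every weak limit of the invariant laws is invariant for $D$. This proves continuity.

Now let $D=\ve\Delta$, where $\Delta$ is the triangle with vertices $(0,0)$, $(\sqrt3,0)$, $(0,1)$, and let $\ve\to0$. Let $A(z)$ be the vertex maximizing $\langle\cdot,z\rangle$. For almost every $z$ we have $\ve^{-1}\Pi_D(z+O(\ve))\to A(z)$. Hence $W/\ve\to A(\zeta)$ in law. Also $\nabla m(w)=-\int\Pi_D(z)\nabla\varphi(z-w)^\top dz$, so uniformly on $D$
\[
\ve^{-1}\nabla m\to B:=-\int A\,\nabla\varphi^\top=c_\varphi\sum_e\frac{ee^\top}{|e|},\qquad c_\varphi=\int_0^\infty\varphi(r,0)\,dr>0 .
\]
The sum runs over the three edge vectors of $\Delta$. It arises by integration by parts, since $A$ jumps by $e$ across the outer normal ray of the edge $e$.

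Put $\bar W=\E W=\E m(W)$ and $\Sigma=\operatorname{Cov}A(\zeta)$. Then $\tau(D)=\E[(m(W)-m(\bar W))\wedge(W-\bar W)]$, and so
\[
\ve^{-3}\tau(\ve\Delta)\to(B\Sigma)_{12}-(B\Sigma)_{21}.
\]
The exterior angles give the vertices the probabilities $1/4$, $5/12$, $1/3$. Thus
\[
B=c_\varphi\begin{pmatrix}\sqrt3+\frac32&-\frac{\sqrt3}2\\[2pt]-\frac{\sqrt3}2&\frac32\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}\frac{35}{48}&-\frac{5\sqrt3}{36}\\[2pt]-\frac{5\sqrt3}{36}&\frac29\end{pmatrix},
\]
and the limit equals $c_\varphi(73\sqrt3-120)/288>0$. Fix $\ve$ with $\tau(\ve\Delta)>0$. Let $D_*$ be the Minkowski average of the rotations of $\ve\Delta$ with respect to a smooth density concentrated near the identity. By continuity, $\tau(D_*)>0$.
\end{proof}

We turn to the curve.

\begin{lem}\label{lem:curve}
There is an absolute constant $C_0$ with the following property. For every sufficiently small $\eta>0$ and every $b\in(0,1]$ there is a smooth unit-speed curve $p:[s_*,\infty)\to\R^{10}$ such that, with $H=1-|p|^2$:
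\begin{itemize}
\item[(a)] $|p''|,|p'''|\le C_0$ and $|H|,|H'|,|H''|\le C_0\eta$.
\item[(b)] $|p(s)-p(\tilde s)|$ is at least $|s-\tilde s|/4$ if $|s-\tilde s|\le1$, and at least $\min(s,\tilde s)^{-0.45}$ otherwise.
\item[(c)] $|H(\tilde s)-H(s)-H'(s)\langle p'(s),p(\tilde s)-p(s)\rangle|\le C_0\eta|p(\tilde s)-p(s)|^2$ for all $s,\tilde s$.
\item[(d)] There are infinitely many intervals of length at most $1$, called \emph{drops}, across which $H$ decreases by $\eta-o(1)$. The gap after a drop located at $s$ is longer than $s^{0.9}$. We have $H'\le b\sqrt\rho$ everywhere, and $H'\ge\frac b3\sqrt\rho$ outside the drops.
\end{itemize}
\end{lem}
\begin{proof}
The curve winds around a circle in the first two coordinates. It records its height and the number of past drops in two further blocks of four coordinates. All parameters $t,j$ below are large.

Let $G$ be a primitive of $\frac b2\sqrt\rho$. Then $G\to\infty$, $G'(t)=t^{-1+o(1)}$ and $G(t)=t^{o(1)}$. For an integer $j$, let $k_j$ and $u_j$ be the integer and fractional parts of $G(j)/\eta$. Call $j$ \emph{special} if $k_j>k_{j-1}$, in which case $k_j=k_{j-1}+1$. Take a smooth nonincreasing $\beta$ equal to $1$ on $(-\infty,-1/8]$ and to $0$ on $[1/8,\infty)$. The formulas
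\[
\sfH(t)=G(t)-\eta k_j+\eta\beta(t-j)\mathbf 1_{\{j\text{ special}\}},\qquad|t-j|\le7/8,
\]
agree on overlaps and define a smooth function.

For $u\in[0,1)$ let $\mathbf d_i(u)\in\{0,1\}^3$ be the binary form of its $i$-th octal digit, and put $\Psi(u)=\sum_{i\ge1}(2/5)^i\mathbf d_i(u)$. If $u$ and $u'$ first differ in digit $i$, then $|\Psi(u)-\Psi(u')|\ge\frac13(2/5)^i$. Since $5/2<8^{4/9}<8/3$, this yields
\begin{equation}\label{eq:cantor}
|\Psi(u)-\Psi(u')|\ge\tfrac18|u-u'|^{4/9}.
\end{equation}
Define labels in $\R^4$ by
\[
\omega_j=\bigl(0,0,\sin(1/k_j),-\cos(1/k_j)\bigr)\ \text{ for special $j$},\qquad\omega_j=(\Psi(u_j),1/k_j)\ \text{ otherwise}.
\]
Labels of different types are more than $1/2$ apart. Let $j<j'$ have the same type. If $k_j\ne k_{j'}$, their labels are at least $c/k_j^2=j^{-o(1)}$ apart. If $k_j=k_{j'}$, neither is special and $u_{j'}-u_j\ge j^{-1+o(1)}$. In all cases
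\begin{equation}\label{eq:labels}
|\omega_j-\omega_{j'}|\ge j^{-4/9-o(1)},\qquad j<j'.
\end{equation}

Take a smooth $\chi$ equal to $1$ on $[-5/8,5/8]$ and supported in $[-3/4,3/4]$. For a small absolute constant $\ve_0\le1/8$ put
\[
Q(t)=\ve_0\Bigl(\sum_{j\text{ even}}\chi(t-j)\omega_j,\ \sum_{j\text{ odd}}\chi(t-j)\omega_j\Bigr),\qquad
\sfp(t)=\Bigl(\sqrt{1-\sfH-|Q|^2}\,e^{i\pi t},\ Q\Bigr)\in\R^2\times\R^8 .
\]
Then $1-|\sfp|^2=\sfH$. For small $\ve_0$ and $\eta$ we have $3\le|\sfp'|\le4$ and
\begin{equation}\label{eq:phase}
|\sfp(t)-\sfp(\tilde t)|\ge\dist(t-\tilde t,2\mathbb Z).
\end{equation}
Let $p(s)$ be the arclength parametrization, normalized so that $3t\le s\le4t$. Property (a) and the first part of (b) are immediate. The drops correspond to $|t-j|\le1/8$ with $j$ special. Between consecutive drops $G$ increases by $\eta-o(1)$, which gives the bound on the gaps. Outside the drops
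\[
\frac{H'(s)}{b\sqrt{\rho(s)}}=\frac{(1+o(1))\,s}{2t\,|\sfp'(t)|}\in\Bigl[\frac13,1\Bigr],
\]
and on the drops $\beta'\le0$ preserves the upper bound. This proves (d).

For the rest of (b) and for (c) it suffices to consider pairs with $\delta:=|\sfp(t)-\sfp(\tilde t)|\le\ve_0/2$. By \eqref{eq:phase}, $\tilde t=t+2l+\vartheta$ with $l\in\mathbb Z$ and $|\vartheta|\le\delta\le1/16$. Denote the left side of (c) by $\mathcal R(t,\tilde t)$. If $l=0$, then $|s-\tilde s|\le4\delta$, and Taylor's formula gives $\mathcal R\le C\eta\vartheta^2$.

Let $l\ne0$ and $\mu=\min(t,\tilde t)$. Let $j$ be the integer nearest to $t$, and put $\tilde j=j+2l$. One block of $Q$ equals $\ve_0\omega_j$ at $t$ and $\ve_0\omega_{\tilde j}$ at $\tilde t$. So $\delta\ge\ve_0|\omega_j-\omega_{\tilde j}|\ge\mu^{-0.45}$ by \eqref{eq:labels}, which completes (b). In particular, errors of size $\mu^{-1+o(1)}$ are smaller than $\eta\delta^2$, and we ignore them in the rest of the proof. Moreover, $j$ and $\tilde j$ have the same type.

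If neither is special, then $\mathcal R\le\eta|u_j-u_{\tilde j}|\le64\eta\delta^2/\ve_0^2$ by \eqref{eq:cantor}. If both are special, then $\sfH(t)=\eta\beta(t-j)$ and $\sfH(\tilde t)=\sfH(t+\vartheta)=\eta\beta(t-j+\vartheta)$. For $|t-j|>3/16$ these values coincide and $\beta'(t-j)=0$, so $\mathcal R$ is negligible. For $|t-j|\le3/16$, the vector $\sfp'(t)$ lies in the first factor $\R^2$, and $|Q|=\ve_0$ at both $\tilde t$ and $t+\vartheta$. The components of $\sfp(\tilde t)$ and $\sfp(t+\vartheta)$ in that factor therefore agree. Thus $\mathcal R(t,\tilde t)=\mathcal R(t,t+\vartheta)\le C\eta\vartheta^2$.
\end{proof}

We now define the body. Fix a sufficiently small absolute $\eta$, and put $\tau_*=\tau(D_*)$. Let $M\ge1$ be a constant, to be chosen later, and let $\kappa>0$. With $O_\theta$ denoting rotation by $\theta$, set
\[
\theta'(s)=\kappa/\sqrt{\rho(s)},\qquad D(s)=\rho(s)O_{\theta(s)}D_*,\qquad\sigma(s,\nu)=\max_{w\in D(s)}\langle w,\nu\rangle .
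\]
Uniformly for $|\nu|\le1$ we have $\partial_s\sigma=O(\sqrt\rho)$ and $|\partial_s^2\sigma|\le C_*\kappa^2+o(1)$ as $s\to\infty$, where $C_*$ depends only on $D_*$. Choose $\kappa$ so that $MC_*\kappa^2\le\eta$ and $b:=\kappa\tau_*\le1$. Let $p$ be the curve of Lemma~\ref{lem:curve} for this $b$.

We write $x=(y,v)\in\R^{10}\times\R^2$ and identify $p(s)$ with $(p(s),0)$. By (a) and (b), for $y$ in a ball of fixed radius about $p(s)$, the function $|y-p(\cdot)|$ has a unique minimizer $\sfs(y)$ on $[s-1,s+1]$. It is smooth with bounded second derivatives, and
\begin{equation}\label{eq:grads}
\langle y-p(\sfs),p'(\sfs)\rangle=0,\qquad\nabla\sfs=p'(\sfs)/J,\qquad J=1-\langle y-p(\sfs),p''(\sfs)\rangle .
\end{equation}
For a large $\bar s$ consider the open tube $\Tu=\bigcup_{s\ge\bar s}B(p(s),s^{-0.95})\subset\R^{14}$. By (b), for $x\in\Tu$ the point $p(\sfs(y))$ is the nearest point of the whole curve, so $\sfs$ is well defined on $\Tu$.

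\begin{lem}\label{lem:body}
If $\bar s$ is large, there is a convex body $K\subset\bar B(0,2)$ which contains $p([\bar s,\infty))$ and has the following properties. Let $x=(y,v)\in K\cap\Tu$, $s=\sfs(y)$ and $w=\Pi_{D(s)}(v)$. Then
\begin{equation}\label{eq:minty}
2\langle x,x-p(s)\rangle\le-|x-p(s)|^2-M|v-w| .
\end{equation}
For every $P=(P^y,P^v)\in N_K(x)$ there are $\lambda\in[0,|P|]$ and $q\in N_{D(s)}(w)$ such that
\begin{equation}\label{eq:normal}
P^y=\lambda\bigl(2y+4(y-p(s))\bigr)+\Bigl(\lambda H'(s)-\frac{\rho'(s)}{\rho(s)}\langle w,q\rangle-\theta'(s)\,w\wedge q\Bigr)\nabla\sfs(y),\qquad P^v=6\lambda v+q .
\end{equation}
\end{lem}
\begin{proof}
For $|\nu|\le1$ define $F_\nu(x)=|x|^2+\Phi_\nu(x)$, where
\[
\Phi_\nu(x)=H(\sfs)-1+2|x-p(\sfs)|^2+M\bigl(\langle\nu,v\rangle-\sigma(\sfs,\nu)\bigr).
\]
We claim that $F_\nu$ lies above each of its tangent planes on $\Tu$. Equivalently,
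\begin{equation}\label{eq:tangent}
\Phi_\nu(\tilde x)-\Phi_\nu(x)-\langle\nabla\Phi_\nu(x),\tilde x-x\rangle\ge-|\tilde x-x|^2,\qquad x,\tilde x\in\Tu .
\end{equation}
Let $s,\tilde s$ be the parameters of $x,\tilde x$, and let $\mu=\min(s,\tilde s)$.

Suppose first that $|p(s)-p(\tilde s)|<\mu^{-0.45}$. Then $|s-\tilde s|\le1$, and the segment $[x,\tilde x]$ lies within distance $o(1)$ of $p(s)$, where we use the local definition of $\sfs$. The Hessian of $|y-p(\sfs)|^2$ is $2(I-p'p'^\top/J)\ge-o(1)I$. The Hessians of $H(\sfs)$ and $M\sigma(\sfs,\nu)$ have norm at most $C\eta+o(1)$, with $C$ absolute. This gives \eqref{eq:tangent}.

Suppose now that $|p(s)-p(\tilde s)|\ge\mu^{-0.45}$. The left side of \eqref{eq:tangent} differs by $O(\mu^{-0.95})$ from the expression estimated in (c). This error is $o(|p(s)-p(\tilde s)|^2)$, and $|\tilde x-x|\sim|p(s)-p(\tilde s)|$. So \eqref{eq:tangent} holds again.

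Let $F$ be the supremum of all these tangent planes, over $x\in\Tu$ and $|\nu|\le1$. It is a finite convex function on $\R^{14}$ with $F(0)\le-2+C\eta+o(1)<0$. On $\Tu$, by \eqref{eq:tangent},
\[
F=\max_{|\nu|\le1}F_\nu=|x|^2-|p(s)|^2+2|x-p(s)|^2+M|v-w| .
\]
Put $K=\{F\le0\}\cap\bar B(0,2)$. It contains the curve, because $0\in D(s)$. The identity $2\langle x,x-p\rangle=|x|^2-|p|^2+|x-p|^2$ gives \eqref{eq:minty}.

Since $F(0)<0$, each normal at $x\in K\cap\Tu$ is a multiple $\lambda\ge0$ of a subgradient of $F$. Such a subgradient is a convex combination of the gradients $\nabla F_\nu(x)$ over maximizing $\nu$. We have $\langle\nu,v\rangle-\sigma(s,\nu)\le\langle\nu,v-w\rangle\le|v-w|$, so each maximizer lies in $N_{D(s)}(w)$. For such $\nu$,
\[
\sigma(s',\nu)\ge\frac{\rho(s')}{\rho(s)}\langle O_{\theta(s')-\theta(s)}w,\nu\rangle,
\]
with equality at $s'=s$. Hence $\partial_s\sigma(s,\nu)=(\rho'/\rho)\langle w,\nu\rangle+\theta'\,w\wedge\nu$, which is linear in $\nu$. This gives \eqref{eq:normal}, with $q$ equal to $\lambda M$ times a convex combination of maximizers. The $y$-component of each subgradient is within $C\eta+o(1)$ of $2y$, so $\lambda\le|P|$.
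\end{proof}

For the iterates on this body we write $x_k=(y_k,v_k)$, and let $V_k$ be the squared distance from $x_k$ to the curve. When $x_k\in\Tu$ we put
\[
s_k=\sfs(y_k),\qquad w_k=\Pi_{D(s_k)}(v_k),\qquad\delta_k=|v_k-w_k| .
\]
The next lemma follows the algorithm over one window of iterations. It averages the torque by the Poisson equation technique of~\cite{BMP}.

\begin{lem}\label{lem:window}
There is a constant $C_1$, depending only on the noise law, with the following property. Fix $\alpha_-\in(0,1)$ and let $n$ be large. Put $\gamma=\bar\gamma(n)$, $L=\log n$ and $N=\lceil\gamma^{-5/4}\rceil$. Suppose that
\begin{equation}\label{eq:ontrack}
x_n\in K\cap\Tu,\qquad V_n\le\gamma L^4,\qquad\alpha:=\rho(s_n)/\gamma\in[\alpha_-,1].
\end{equation}
Then the following holds with conditional probability at least $1-n^{-2}$. Throughout the window $[n,n+N]$ we have $x_k\in\Tu$, $V_k\le2\gamma L^4$ and $s_{k+1}-s_k=O(\gamma L)$. Moreover $V_{n+N}\le\frac12\gamma L^4$, and for $n\le m\le n+N$
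\begin{equation}\label{eq:drift}
s_m-s_n=-\gamma\sum_{k=n}^{m-1}\bigl(\tfrac12+o(1)\bigr)H'(s_{k+1})+\frac{\kappa\gamma\sqrt{\rho(s_n)}}{\alpha}\bigl[(m-n)\tau(\alpha D_*)+\mathcal E_m\bigr],\qquad|\mathcal E_m|\le\frac{C_1N}M .
\end{equation}
\end{lem}
\begin{proof}
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They are uniform over the window and may depend on all fixed parameters. Constants $C$ depend only on the noise law. We have $L=\gamma^{o(1)}$. Since $a\le1/2$, we have $N=o(n)$, and so $\gamma_k=(1+o(1))\gamma$ on the window.

Let $T>n$ be the first $k$ for which $V_k>2\gamma L^4$ or $|\xi_{k-1}|>L$. By \eqref{eq:ontrack}, $s_n=\gamma^{-1/2+o(1)}$. So the radius of the tube near $p(s_n)$ is $\gamma^{0.475+o(1)}$, which is much larger than $\sqrt\gamma L^2$. By induction, for $k<T$ in the window we get $x_k\in\Tu$, increments of $s_k$ of size $O(\gamma L)$, and
\begin{equation}\label{eq:frozen}
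s_k/s_n=1+O(\gamma^{1/5}),\qquad\rho(s_k)/\rho(s_n)=1+O(\gamma^{1/5}).
\end{equation}
Let $D=\alpha D_*$. The similarity $A_k=\frac{\alpha}{\rho(s_k)}O_{-\theta(s_k)}$ maps $D(s_k)$ onto $D$. Put $W_k=A_kw_k$ and $\zeta_k=O_{-\theta(s_k)}\xi_k^v$. Given the past, $\zeta_k$ has the law of $\zeta$. Consider the four sequences
\[
\frac{\gamma_k\langle x_k-p(s_k),\xi_k\rangle}{\gamma^{3/2}L^2},\qquad\frac{\delta_k(|\xi_k|-\E|\xi_k|)}{\sqrt\gamma L^2},\qquad\frac{\gamma_k}\gamma\langle\nabla\sfs(y_k),\xi_k^y\rangle,
\]
\[
Y_k=g_D(W_k+\zeta_k)+\psi_D(\Pi_D(W_k+\zeta_k))-\psi_D(W_k)-\tau(D),
\]
set to zero from time $T$ on. They are martingale differences, the last one by \eqref{eq:poisson}. Since $\delta_k\le|v_k|\le\sqrt{V_k}$, they are bounded by $C(1+|\xi_k|)$. By \eqref{eq:conc} and \eqref{iso}, the following event has probability at least $1-n^{-2}$: their sums over all subintervals $[l,m)$ of the window are at most $L\sqrt{m-l}$ in absolute value, all $|\xi_k|\le L$, and $\sum_{k=n}^{n+N-1}|\xi_k|^2\le CN$. We work on this event.

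\emph{Step 1: distance from the curve.} The projection is nonexpansive and $p(s_k)\in K$. So \eqref{eq:minty} gives, for $k<T$,
\begin{equation}\label{eq:V}
V_{k+1}\le(1-\gamma_k)V_k-M\gamma_k\delta_k+2\gamma_k\langle x_k-p(s_k),\xi_k\rangle+\gamma_k^2(2+|\xi_k|)^2 .
\end{equation}
One iteration increases $V$ by at most $C\gamma^{3/2}L^3$. If $V_k\ge\gamma L^4/4$ for $l\le k<m\le T$, then
\[
V_m\le V_l-\tfrac15(m-l)\gamma^2L^4+C\gamma^{3/2}L^3\sqrt{m-l}\le V_l-\tfrac1{10}(m-l)\gamma^2L^4+C\gamma L^2 .
\]
Thus $V$ never reaches $2\gamma L^4$, and $T>n+N$. Also $V$ falls below $\gamma L^4/4$ within $20/\gamma<N$ iterations, and afterwards it stays below $\gamma L^4/2$.

Summing \eqref{eq:V} over the window gives $M\sum\gamma_k\delta_k\le\gamma L^4+C\gamma^{3/2}L^3\sqrt N+CN\gamma^2\le CN\gamma^2$. We have $\sqrt\gamma L^3\sqrt N=o(N\gamma)$, so the bound on the second martingale yields
\begin{equation}\label{eq:delta}
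\sum_{k=n}^{n+N-1}\bigl(\delta_k(1+|\xi_k|)+\delta_{k+1}\bigr)\le CN\gamma/M .
\end{equation}

\emph{Step 2: motion along the curve.} Represent $P_k\in N_K(x_{k+1})$ by $\lambda_k$ and $q_k$ as in \eqref{eq:normal}. Both are $O(\gamma L)$, while $w_{k+1}=O(\gamma)$. At $y=y_{k+1}$, formula \eqref{eq:grads} gives
\[
\langle\nabla\sfs,y\rangle=-\frac{H'}{2J},\qquad\langle\nabla\sfs,y-p\rangle=0,\qquad|\nabla\sfs|^2=J^{-2},\qquad J=1+O(\sqrt\gamma L^2).
\]
Expand $\sfs$ about $y_{k+1}$. With $H'$ and $\theta'$ evaluated at $s_{k+1}$, we obtain
\[
s_{k+1}-s_k=\Bigl(-\frac{\gamma_k}{2J}+\frac{\lambda_k}J-\frac{\lambda_k}{J^2}\Bigr)H'+\frac{\theta'}{J^2}\,w_{k+1}\wedge q_k+\gamma_k\langle\nabla\sfs(y_k),\xi_k^y\rangle+O(\gamma^2L^2).
\]
The coefficient of $H'$ is $-(\frac12+o(1))\gamma$. By \eqref{eq:frozen}, replacing $\theta'/J^2$ by $\theta'(s_n)$ costs $o(\gamma^{3/2})$ per iteration. The noise terms sum to at most $\gamma L\sqrt N=o(N\gamma^{3/2})$. Therefore
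\begin{equation}\label{eq:along}
s_m-s_n=-\gamma\sum_{k=n}^{m-1}\bigl(\tfrac12+o(1)\bigr)H'(s_{k+1})+\theta'(s_n)\sum_{k=n}^{m-1}w_{k+1}\wedge q_k+o(N\gamma^{3/2}).
\end{equation}

\emph{Step 3: the torque.} Both $q_k$ and $v_{k+1}-w_{k+1}$ are normal to $D(s_{k+1})$ at $w_{k+1}$. Hence
\[
W_{k+1}=\Pi_D(Z_k),\qquad\text{where }Z_k=A_{k+1}(v_{k+1}+q_k).
\]
By \eqref{eq:normal}, $v_{k+1}+q_k=v_k+\gamma_k\xi_k^v+O(\gamma^{3/2}L^3)$. One iteration changes $\theta(s_k)$ by $O(\sqrt\gamma L)$. So both $\gamma A_k$ and $\gamma A_{k+1}$ equal $O_{-\theta(s_k)}+O(\gamma^{1/5})$, and
\[
|Z_k-W_k-\zeta_k|\le\ve_k:=2\delta_k/\gamma+o(1)(1+|\xi_k|).
\]
Next, $\gamma^{-2}w_{k+1}\wedge q_k=W_{k+1}\wedge A_{k+1}q_k+o(1)$, and the last product differs from $g_D(Z_k)$ by at most $C\delta_{k+1}/\gamma$. We also have
\[
|g_D(Z_k)-g_D(W_k+\zeta_k)|\le C\ve_k(1+|\xi_k|),\qquad|\psi_D(W_{k+1})-\psi_D(\Pi_D(W_k+\zeta_k))|\le C\ve_k .
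\]
Consequently
\[
\bigl|\gamma^{-2}w_{k+1}\wedge q_k-\tau(D)-Y_k+\psi_D(W_{k+1})-\psi_D(W_k)\bigr|\le C\ve_k(1+|\xi_k|)+C\delta_{k+1}/\gamma+o(1).
\]
Sum over $k$. The terms with $\psi_D$ telescope, and $|\sum Y_k|\le L\sqrt N$. By \eqref{eq:delta} the right sides sum to at most $CN/M+o(N)$. Insert this in \eqref{eq:along} and use $\gamma^2\theta'(s_n)=\kappa\gamma\sqrt{\rho(s_n)}/\alpha$. This proves \eqref{eq:drift}.
\end{proof}

It remains to show that the algorithm keeps to the part of the curve where $\rho$ is comparable with the current step. If it lags behind, the screw pushes it forward. If it runs ahead, the screw is too small to hold it and it slides back.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
By Lemma~\ref{lem:torque} there are $0<2\alpha_-<\alpha_+<1$ such that
\[
\tau(\alpha D_*)\ge\tfrac34\tau_*\alpha\ \text{ for }\alpha\in[\alpha_+,1],\qquad|\tau(\alpha D_*)|\le\tfrac1{20}\tau_*\alpha\ \text{ for }0<\alpha\le2\alpha_- .
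\]
Choose $M$ with $C_1/M\le\tau_*\alpha_-/20$. This is not circular, because $C_1$ depends only on the noise law. Let $K$ be the resulting body.

Consider a window satisfying \eqref{eq:ontrack} and the conclusions of Lemma~\ref{lem:window}. Then $|s_{n+N}-s_n|=O(N\gamma L)\le s_n^{0.6}$. If $\alpha\ge\alpha_+$, then \eqref{eq:drift} and (d) give
\begin{equation}\label{eq:forward}
s_{n+N}-s_n\ge Nb\gamma\sqrt{\rho(s_n)}\,\bigl(-\tfrac12+\tfrac34-\tfrac1{20}-o(1)\bigr)\ge cN\gamma^{3/2}.
\end{equation}
Suppose instead that $\alpha\le2\alpha_-$ and that $s_n$ is at distance at least $1$ from all drops. As long as the parameters $s_k$ avoid the drops, \eqref{eq:drift} gives $s_m-s_n=O(N\gamma^{3/2})=o(1)$. Their increments are $o(1)$, so they avoid the drops during the whole window. Hence
\begin{equation}\label{eq:backward}
s_{n+N}-s_n\le Nb\gamma\sqrt{\rho(s_n)}\,\bigl(-\tfrac16+\tfrac1{20}+\tfrac1{20}+o(1)\bigr)<0 .
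\end{equation}

Take $n_0$ large, with $\sum_{n\ge n_0}n^{-2}<\ve$. Put
\[
n_{i+1}=n_i+\lceil\bar\gamma(n_i)^{-5/4}\rceil,\qquad\hat s_i=s_{n_i},\qquad\alpha_i=\rho(\hat s_i)/\bar\gamma(n_i).
\]
Let $\mathcal U$ be the set of interior points of $K$ which lie in $\Tu$ and give $V_{n_0}<\bar\gamma(n_0)\log^4n_0$ and $\alpha_0\in(2\alpha_-,1)$. It is open. It is nonempty because the curve lies in $K$, which is the closure of its interior.

Let $x_{n_0}\in\mathcal U$. Assume that \eqref{eq:ontrack} and the conclusions of Lemma~\ref{lem:window} hold at $n_0,\dots,n_i$. We check \eqref{eq:ontrack} at $n_{i+1}$. Only the condition on $\alpha_{i+1}$ needs proof. Note that one window changes $\alpha$ by a factor $1+o(1)$.

If $\alpha_i<\alpha_+$, then $\alpha_{i+1}\le1$. If $\alpha_i\ge\alpha_+$, write $n=n_i$. By \eqref{eq:rho}, $\hat s_i=o(n\gamma^{3/2})$, so \eqref{eq:forward} gives
\[
\log\frac{\alpha_{i+1}}{\alpha_i}=-(2+o(1))\frac{\hat s_{i+1}-\hat s_i}{\hat s_i}+(a+o(1))\frac Nn<0 .
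\]
In both cases $\alpha_{i+1}\le1$.

Suppose that $\alpha_{i+1}<\alpha_-$. Let $j\le i$ be the last index with $\alpha_j>2\alpha_-$, and put $s=\hat s_{j+1}$. We have $\alpha_{j+1}\ge1.9\alpha_-$ and $\bar\gamma$ decreases, so $\rho(\hat s_{i+1})<\rho(s)/1.9$. Hence $\hat s_{i+1}\ge1.3s$. By (d), the interval $[1.1s,1.2s]$ contains an interval $[u-s^{0.7},u]$ at distance at least $1$ from all drops. Let $l\ge j+1$ be the first index with $\hat s_{l+1}\ge u$. Then $l\le i$, $\hat s_l\in[u-s^{0.7},u)$ and $\alpha_l\le2\alpha_-$. This contradicts \eqref{eq:backward}.

So with probability at least $1-\ve$ the conclusions of Lemma~\ref{lem:window} hold in every window. On this event
\[
s_n\to\infty,\qquad s_{n+1}-s_n\to0,\qquad|x_n-p(s_n)|\to0 .
\]
Thus $f(x_n)=\frac12(H(s_n)-1)+o(1)$, and by (d) its upper and lower limits differ by at least $\eta/2$.

Each late drop contains a point $s$ with $H'(s)\le-\eta/2$, that is, $\langle p(s),p'(s)\rangle\ge\eta/4$. By (a), for a fixed small $\vartheta>0$ we get $\langle p(s),p(s+\vartheta)-p(s)\rangle\ge\vartheta\eta/8$. The function $x\mapsto\langle x,p(s+\vartheta)-x\rangle$ is $6$-Lipschitz on $K$ and nonpositive on $\St$. Therefore $\dist(p(s),\St)\ge\vartheta\eta/48$. The iterates pass within $o(1)$ of all these points, which proves \eqref{eq:fail}.

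Finally, Gaussian noise has a positive density, so $x_{n_0}\in\mathcal U$ has positive probability for every $x_1$.
\end{proof}

\section{Applications}\label{sec:app}
Theorem~\ref{theo:main} identifies the steps that are safe for every convex constraint.

\begin{theo}\label{theo:steps}
Let $(\gamma_n)$ be regularly varying with negative index and satisfy \eqref{cg}. The following are equivalent.
\begin{itemize}
\item[(i)] $\sum\gamma_n^2<\infty$.
\item[(ii)] The algorithm \eqref{SA} with $h=-\nabla f$ converges for every $d$, every compact convex $K\subset\R^d$, every $f$ with Lipschitz gradient, and all martingale difference noise with bounded conditional variance.
\item[(iii)] It converges for every convex body $K\subset\R^{14}$ when $f(x)=-|x|^2/2$ and the $\xi_n$ are independent standard Gaussian vectors.
\end{itemize}
\end{theo}
\begin{proof}
Assume (i) and the setting of (ii). After modifying $f$ away from $K$, we may suppose that it is bounded below. Then \cite[Corollary 3.6]{LM}, applied to the indicator function of $K$, states that $x_n-\Pi_K(x_n-\nabla f(x_n))\to0$ almost surely. This residual is continuous and vanishes exactly on $\St$, so (ii) follows by compactness. Clearly (ii) implies (iii), and (iii) implies (i) by Theorem~\ref{theo:main}.
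\end{proof}

For Gaussian noise, the probability of failure in Theorem~\ref{theo:main} is at least some $c>0$, uniformly in $x_1\in K$. On the product $K^m\subset\R^{14m}$ the algorithm splits into $m$ independent copies. There it has non-stationary limit points with probability at least $1-(1-c)^m$, from every starting point.

We now return to the assumptions of~\cite{BM}, under which the noise need not be independent or centred. In that setting the dimension at which convergence fails can be determined exactly. The same threshold appears in Ferry's work on critical values of distance functions~\cite{Ferry}, and the density argument below is of the kind used by Bates~\cite{Bates}.

\begin{theo}\label{theo:dim}
Let $h=-\nabla f$ and assume \eqref{cg}.
\begin{itemize}
\item[(i)] Let $f\in C^\infty(\R^d)$. Let $K$ be a polytope, or any compact convex set if $d\le3$. Then \eqref{SA} converges for all noise satisfying \eqref{cer}.
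\item[(ii)] Let $d\ge4$ and $f(x)=-|x|^2/2$. There is a compact convex $K\subset\R^d$, independent of the steps, such that \eqref{eq:fail} holds for some starting point and some deterministic noise satisfying \eqref{cer}.
\end{itemize}
\end{theo}
\begin{proof}
(i) By Proposition~\ref{prop:ode} it suffices to show that $f(\St)$ is a null set. A stationary point in the relative interior of a face is a critical point of $f$ restricted to the affine hull of that face. So Sard's theorem settles polytopes, and also the relative interior of any $K$.

Let $d\le3$. The relative boundary of $K$ is covered by finitely many images of compact planar sets under Lipschitz maps $\phi$. For $x,x'\in\St$, stationarity at both points gives $|f(x)-f(x')|\le C|x-x'|^2$. Hence $g=f\circ\phi$ satisfies $|g(u)-g(u')|\le C|u-u'|^2$ on $A=\phi^{-1}(\St)$. In particular, $g$ maps planar null subsets of $A$ to null sets.

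Fix $m$, and let $u$ be a density point of $A$. Every $u'\in A$ close enough to $u$ is joined to it by a chain in $A$ of $m$ links, each of length at most $2|u-u'|/m$. So $|g(u)-g(u')|\le4C|u-u'|^2/m$. By Vitali's theorem, almost all of $A$ is covered by disjoint discs of radius at most $1$, centred at density points, on which this estimate holds. Thus $g(A)$ has measure $O(1/m)$ for every $m$.

(ii) It suffices to treat $d=4$. By Whitney~\cite{Whitney}, there are $g\in C^2(\R^3)$ and an arc $\Gamma$ on which $\nabla g=0$ and $g$ is not constant. The points of $\Gamma$ that are nearest to some point outside $\Gamma$ are dense in $\Gamma$. Choose two of them, $u_0$ and $u_1$, with $g(u_0)\ne g(u_1)$, and replace $\Gamma$ by the subarc between them. Prolong it by short disjoint segments from $u_i$ towards the corresponding outside points. For $u$ on the $i$-th segment and $u'\in\Gamma$ we have $|u_i-u'|\le2|u-u'|$.

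An arc does not separate $\R^3$, so a polygonal path closes the prolonged arc into a simple loop $\mathcal C$. Let $I$ be a segment inside one edge of this path. Redefine $g$ on $\mathcal C\setminus\Gamma$ so that it is continuous on $\mathcal C$, locally constant off $\Gamma\cup I$, smooth along that edge, and has nonzero derivative in the interior of $I$. Then
\begin{equation}\label{eq:flat}
|g(u)-g(u')|\le C|u-u'|^2,\qquad u\in\mathcal C\setminus I,\ u'\in\mathcal C .
\end{equation}

Let $\iota:\R^3\to S^3$ be the inverse stereographic projection. For small $\eta>0$ put $p(u)=\sqrt{1-\eta g(u)}\,\iota(u)$, $\mathcal L=p(\mathcal C)$ and $K=\operatorname{conv}\mathcal L$. For $x\in p(I)$ let $T(x)$ be the component of $x$ tangent to $\mathcal L$, and put $T=0$ on the rest of $\mathcal L$. The field $T$ is continuous, and points where $T\ne0$ are not stationary. By \eqref{eq:flat}, and by Taylor's formula when $x\in p(I)$, all $x,x'\in\mathcal L$ satisfy
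\[
2\langle x-T(x),x'-x\rangle=-|x'-x|^2+\bigl(|x'|^2-|x|^2-2\langle T(x),x'-x\rangle\bigr)\le-(1-C\eta)|x'-x|^2\le0 .
\]
Thus $x-T(x)\in N_K(x)$ on $\mathcal L$.

Define a path $z(t)$ as follows. On its $k$-th lap it runs along $p(I)$, in the direction of $T$, at speed $|T|+1/k$. It then returns at speed $1/k$ along a polygon of mesh at most $1/k$ inscribed in the rest of $\mathcal L$. Put $z_n=z(\gamma_1+\dots+\gamma_{n-1})$, and let $x_n$ be a point of $\mathcal L$ nearest to $z_n$. Set
\[
\gamma_ne_n=(x_{n+1}-z_{n+1})-(x_n-z_n),\qquad r_n=\frac{z_{n+1}-z_n}{\gamma_n}-T(x_{n+1})+x_{n+1}-x_n .
\]
Then $x_n-z_n\to0$, and $r_n\to0$ by uniform continuity of $T$. So \eqref{cer} holds. Moreover
\[
x_n+\gamma_n(x_n+e_n+r_n)=x_{n+1}+\gamma_n\bigl(x_{n+1}-T(x_{n+1})\bigr),
\]
and this point projects to $x_{n+1}$. Hence $(x_n)$ is a run of \eqref{SA}. It accumulates at every point of $p(I)$, which gives \eqref{eq:fail}.
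\end{proof}

By Theorems~\ref{theo:main} and~\ref{theo:dim}, the least dimension in which Gaussian noise and steps $n^{-a}$ can make \eqref{SA} fail for a smooth objective lies between $4$ and $14$. We have not determined it. We also do not know whether the failure can occur with probability one.

\end{document}
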